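\documentclass{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{An Exact Integral Test for the Bias of Relaxed Gradients\\ in Neural Probabilistic Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural probabilistic logic programs with continuous random variables are trained by replacing each comparison with a sigmoid and differentiating the result.
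For DeepSeaProbLog, this is justified by a statement that the bias of the gradient vanishes as the sigmoids become infinitely steep.
Such a statement does not say how large the bias is, and the rates available from kernel estimation require smooth densities.
We bound the bias in terms of the probability mass $\eps$ that the relaxation leaves undecided, for all programs whose ingredients are definable in an o-minimal structure.
Comparisons may have singular or coincident boundaries, and may be annealed at unrelated speeds.
We prove
1) that, outside a closed null set of parameters, the bias is eventually at most $\omega(\eps)$, for any definable concave modulus $\omega$ with $\int_0^1\dd t/\omega(t)<\infty$,
2) that whenever this integral diverges, a program with one comparison violates the bound at every parameter, and
3) a gradient inequality for parametric integrals, on which the bound rests.
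Thus $\eps\log^{a}(1/\eps)$ is a universal bound on the bias exactly when $a>1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

DeepSeaProbLog \citep{desmet} is a logic programming language in which neural networks parametrise discrete and continuous random variables. These variables enter the logic through comparisons, so the probability of a query is the integral of a discontinuous function. To obtain gradients, the random variables are reparametrised and the $i$th comparison is replaced by a sigmoid of steepness $\beta_i$, called its \emph{coolness}.

The main theoretical result of \citet[Section~4.2]{desmet} states that the resulting estimate is unbiased in the limit where every $\beta_i\to\infty$, assuming only that the parameter derivatives of the compared quantities are locally integrable. Further hypotheses are in fact needed (Section~\ref{sec:evaluation}). \citet{wagner} prove uniform convergence of relaxed gradients when there is one coolness parameter and the network weights act only through a diffeomorphic reparametrisation of a smooth density.

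Training takes place at finite coolness, so the size of the bias matters as much as its limit. No function of the $\beta_i$ alone is a natural candidate for a bound. The comparisons $x>0$ and $x^{101}>0$ mean the same thing, yet their relaxations sharpen at very different speeds. A better yardstick is the \emph{undecided mass} $\eps$, the expected distance between the relaxed truth values and their limits. The error in the probability of a query is clearly at most $\eps$. We determine how much larger the error in its gradient can be.

Our contributions are
(1) a proof that a gradient inequality with modulus $\omega$ is preserved by integration, with no loss in $\omega$ (Section~\ref{subsec:inference}),
(2) the bound $\omega(\eps)$ on the bias of the DeepSeaProbLog estimate, for every tame program, at generic parameters and for arbitrary relative sizes of the $\beta_i$, whenever $\int_0^1\dd t/\omega(t)$ converges (Section~\ref{subsec:learning}), and
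(3) a converse showing that this integral test is exact (Section~\ref{subsec:learning}).
The bound needs no transversality, smoothness or moment assumption.

\section{Tame geometry concepts}\label{sec:tame}

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals. Its members are called \emph{definable}. A map is definable if its graph is. Compositions, inverses, suprema, limits and derivatives of definable maps are definable.

By \citet{speissegger}, every o-minimal structure is contained in one that defines $\exp$ and the antiderivatives of all its continuous functions of one variable. We fix any structure with these two properties. We use the following standard facts \citep{dries,driesmiller}.

\begin{description}
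\item[Cell decomposition.] Given $p\ge1$ and finitely many definable sets and maps, $\R^n$ has a finite partition into definable $C^p$ \emph{cells} such that each set is a union of cells and each map is $C^p$ on every cell of its domain. The cells project onto such a partition of $\R^{n-1}$. Above each cell of that partition, they are the graphs of finitely many ordered $C^p$ functions and the \emph{bands} that these graphs delimit. Some coordinate projection maps each cell of positive dimension diffeomorphically onto an open set.
\item[Uniform finiteness.] The members of a definable family of subsets of $\R$ have a bounded number of connected components. In a definable family of functions of one variable, a bounded number of points cut each domain into intervals on which the function is $C^2$, monotone, and convex or concave.
\item[Definable choice.] A definable family of non-empty sets has a definable selection.
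\end{description}

It follows that definable sets are Borel. A definable set is Lebesgue null exactly when its interior is empty, and then its closure is also null. A property holds for \emph{generic} $x$ in an open set $U$ if it holds on an open dense definable subset of $U$. A definable property that holds almost everywhere holds generically. In particular, a definable null subset of $\R^n\times\R^r$ has null fibres over generic $x\in\R^n$, and these fibres are finite if $r=1$.

Uniform finiteness has two further consequences. A continuous definable function on a compact interval is absolutely continuous. Moreover, if $(\phi_\tau)$ is a uniformly bounded definable family of maps on a bounded box $Q$, then integrating along coordinate lines gives
\begin{equation}\label{eq:bv}
\sup_\tau\int_Q\|D\phi_\tau(x)\|\dd x<\infty .
\end{equation}
Here $D$ denotes the derivative, $\|\cdot\|$ the operator norm and $|\cdot|$ the Euclidean norm.

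\section{Tame DeepSeaProbLog programs}\label{sec:programs}

\subsection{Syntax}

Fix a ground program and a query. The parameters form a vector $\lambda$ in an open definable set $\Lambda\subseteq\R^d$. The continuous random variables are reparametrised as $x=r(u,\lambda)$, where the law of the noise $u\in\R^k$ does not depend on $\lambda$. Each probabilistic comparison formula (PCF) $g(x)\bowtie0$ is a Boolean combination of inequalities in $\pm g(r(u,\lambda))$. The program can therefore be described as follows.

\begin{definition}[Compiled program]
A \emph{compiled program} consists of a noise vector $u$, of $m$ comparisons $h_i(u,\lambda)>0$ or $h_i(u,\lambda)\ge0$, and of weights $W_a(u,\lambda)\in[0,1]$ for $a\in\{0,1\}^m$. Each comparison has a \emph{profile} $\kappa_i\colon\R\to[0,1]$, which is continuous and non-decreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
\end{definition}

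The weight $W_a$ is the probability, over the discrete random variables, that the query is entailed when the comparisons have truth values $a$. Without discrete variables it is $0$ or $1$. In DeepSeaProbLog every profile is the sigmoid $\sigma(y)=1/(1+e^{-y})$.

\begin{definition}[Tame program]\label{def:tame}
A compiled program is \emph{tame} if the following conditions hold.
\begin{enumerate}
\item[(T1)] The coordinates of $u$ are independent and have definable densities.
\item[(T2)] All $h_i$, $W_a$ and $\kappa_i$ are definable. For each $u$, the $h_i$ and $W_a$ are continuous in $\lambda$.
\item[(T3)] For almost every $\lambda$ and each $i$, either $\Pr(h_i=0)=0$, or $\kappa_i(0)$ is the truth value of the $i$th comparison at $h_i=0$.
\end{enumerate}
\end{definition}

\begin{example}[Tame program]
Feed-forward networks built from affine maps, ReLU, max-pooling, sigmoid, $\tanh$, softmax and GELU are definable and continuous. Normal, logistic, Cauchy and uniform densities are definable, as are gamma and beta densities of fixed shape. Suppose that such networks predict the mean and the positive scale of a normal temperature, and the probability of a Bernoulli humidity. Any query that depends on the humidity and on finitely many temperature thresholds then gives a tame program. This includes the weather example of \citet{desmet}.
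\end{example}

Condition (T3) can always be met by using the profile $\max(0,\tanh y)$ for strict comparisons and $1-\max(0,-\tanh y)$ for the others. By (T1), the quantile function of each coordinate of $u$ is definable. Composing with these functions preserves (T2) and the law of every quantity below. In the proofs we therefore take $u$ uniform on $(0,1)^k$.

\subsection{Semantics}

For $z\in[0,1]^m$, let
\[
S(u,\lambda;z)=\sum_{a\in\{0,1\}^m}W_a(u,\lambda)\prod_{i:a_i=1}z_i\prod_{i:a_i=0}(1-z_i).
\]
This polynomial takes values in $[0,1]$ and satisfies $|\partial_{z_i}S|\le1$. The probability $P(\lambda)$ of the query is the expectation of $S$ at the truth values of the comparisons.

\begin{definition}[Relaxed gradient]
For coolness parameters $\beta\in(0,\infty)^m$, put $s_i=\kappa_i(\beta_ih_i)$ and $\SP_\beta(u,\lambda)=S(u,\lambda;s_1,\dots,s_m)$. The \emph{relaxed probability} and the \emph{relaxed gradient} are
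\[
P_\beta(\lambda)=\E\,\SP_\beta(u,\lambda),\qquad G(\lambda,\beta)=\E\,\nabla_\lambda\SP_\beta(u,\lambda).
\]
We call $G$ \emph{well defined} if the gradient exists for almost every $u$ and is integrable.
\end{definition}

With sigmoid profiles, $G$ is the mean of the DeepSeaProbLog gradient estimate, whose relaxations are those of \citet{petersen}. An equality is relaxed there to $\sigma(\beta g)\sigma(-\beta'g)$, and so counts here as two comparisons.

As $\beta_i\to\infty$, the value $s_i$ moves monotonically towards $s_i^\infty=\ind(h_i>0)+\kappa_i(0)\ind(h_i=0)$. Write $\SP_\infty=S(u,\lambda;s_1^\infty,\dots,s_m^\infty)$ and $P_\infty=\E\,\SP_\infty$. The condition $\Pr(h_i=0)=0$ is definable in $\lambda$, since it says that a definable set has empty interior. Hence (T3) gives $P_\infty(\lambda)=P(\lambda)$ for generic $\lambda$. This is our only use of (T3).

\begin{definition}[Undecided mass]
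The \emph{undecided mass} of the relaxation is
\[
\eps(\lambda,\beta)=\sum_{i=1}^m\eps_i(\lambda,\beta_i),\qquad\text{where}\quad\eps_i(\lambda,\beta_i)=\E\,|s_i-s_i^\infty| .
\]
\end{definition}

\begin{example}[Undecided mass]
For the sigmoid we have
\begin{equation}\label{eq:mass}
\eps_i=\E\big[\sigma(-\beta_i|h_i|)\ind(h_i\ne0)\big]=\int_0^\infty\sigma'(s)\Pr\big(0<|h_i|\le s/\beta_i\big)\dd s .
\end{equation}
The middle expression can be estimated from the values that the forward pass already computes.
\end{example}

\section{Inference and learning}\label{sec:learning}

\subsection{Inference via integration}\label{subsec:inference}

Inference produces integrals of definable functions. We need to know that such an integral has a small gradient wherever it is small.

\begin{definition}[Modulus]
A \emph{modulus} is a continuous, concave, definable function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else. It is \emph{admissible} if
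\begin{equation}\label{eq:test}
\int_0^1\frac{\dd t}{\omega(t)}<\infty .
\end{equation}
\end{definition}

A modulus is non-decreasing and subadditive, and $\omega(t)/t$ is non-increasing. For admissible $\omega$ we write $\Theta(t)=\int_0^t\dd s/\omega(s)$. This function is definable, bounded on $[0,1]$, and $C^1$ for $t>0$.

\begin{definition}[Regular function]\label{def:regular}
Let $U\subseteq\R^n$ be open and definable. A Borel function $f\colon U\to[0,1]$ is \emph{$\omega$-regular} if there are an open dense definable set $U'\subseteq U$ and a bounded definable $C^1$ map $b\colon U'\to\R^M$ such that $f$ is $C^1$ on $U'$ and
\begin{equation}\label{eq:regular}
|Df(x)\xi|\le\omega(f(x))\,|Db(x)\xi|\qquad\text{for all }x\in U',\ \xi\in\R^n .
\end{equation}
We call $b$ a \emph{gauge} for $f$.
\end{definition}

The function $f$ need not be definable. Only its gauge is.

\begin{proposition}[Regularity of integrals]\label{prop:integrals}
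Let $\omega$ be admissible, let $U$ be open and definable, and let $\phi\colon U\times(0,1)^k\to[0,1]$ be definable. Then $x\mapsto\int\phi(x,u)\dd u$ is $\omega$-regular.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:integrals}.
\end{proof}

\subsection{Learning via differentiation}\label{subsec:learning}

\paragraph{The integral test decides which bounds on the bias hold.}
In the next statement, nothing is assumed about how the $\beta_i$ compare with one another.

\begin{theorem}[Bias at finite coolness]\label{thm:main}
Let $\omega$ be a modulus.
\begin{enumerate}
\item[(a)] Suppose that $\int_0^1\dd t/\omega(t)<\infty$. For every tame program there is a definable null set $Z$, closed in $\Lambda$, such that $P$ is $C^1$ on $\Lambda\setminus Z$ and the following holds. For every compact $K\subseteq\Lambda\setminus Z$ there is a $\beta_K<\infty$ such that, whenever $\lambda\in K$ and $\min_i\beta_i\ge\beta_K$, the relaxed gradient is well defined and
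\begin{equation}\label{eq:main}
\big|G(\lambda,\beta)-\nabla P(\lambda)\big|\le\omega\big(\eps(\lambda,\beta)\big).
\end{equation}
Moreover, $\eps\to0$ uniformly on $K$ as $\min_i\beta_i\to\infty$.
\item[(b)] Suppose that $\int_0^1\dd t/\omega(t)=\infty$. There is a tame program with $\Lambda=(1,\infty)$, one random variable and one comparison with sigmoid profile, such that
\[
\lim_{\beta\to\infty}\frac{|G(\lambda,\beta)-\nabla P(\lambda)|}{\omega(\eps(\lambda,\beta))}=\infty\qquad\text{for every }\lambda\in\Lambda .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper} for (a) and Appendix~\ref{app:lower} for (b).
\end{proof}

\begin{example}[Bias at finite coolness]
Only the behaviour of $\omega$ near $0$ matters. Each of
\[
\eps\,\Big(\log\frac1\eps\Big)^a,\qquad\eps\,\log\frac1\eps\,\Big(\log\log\frac1\eps\Big)^a,\qquad\dots
\]
bounds the bias of all tame programs, in the sense of (a), if and only if $a>1$. In particular, $O(\eps)$ is not a valid bound for the gradient, although it is valid for the probability.
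\end{example}

Any bound on the probability of a near tie now gives a rate in the coolness.

\begin{corollary}[Power rates]\label{cor:power}
Consider a tame program with sigmoid profiles, and let $a>1$. Let $Z$ be the set that Theorem~\ref{thm:main}(a) gives for a modulus equal to $t\log^a(1/t)$ near $0$. Suppose that, on a compact set $K\subseteq\Lambda\setminus Z$, we have $\Pr(0<|h_i|\le t)\le At^\nu$ for all $i$ and $t>0$, where $A,\nu>0$. Then, writing $\beta_*=\min_i\beta_i$,
\[
\sup_{\lambda\in K}|G(\lambda,\beta)-\nabla P(\lambda)|=O\big(\beta_*^{-\nu}\log^a\beta_*\big).
\]
\end{corollary}
\begin{proof}
Since $\sigma'(s)\le e^{-s}$, Equation~\eqref{eq:mass} gives $\eps\le mA\,\Gamma(\nu+1)\,\beta_*^{-\nu}$. Substitute this in \eqref{eq:main}.
\end{proof}

\paragraph{The bound survives along the exceptional set.}
The set $Z$ cannot be removed (Section~\ref{subsec:exceptional}). It can, however, be cut into manifolds along which the same bound holds.

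\begin{proposition}[Bias at every parameter]\label{prop:strata}
Assume \textup{(T1)} and \textup{(T2)}, and let $\omega$ be admissible. Then $\Lambda$ has a finite partition into definable $C^1$ submanifolds $Y$ with the following property. The restriction of $P_\infty$ to $Y$ is $C^1$ and, on each compact subset of $Y$,
\[
\big|\E\,\nabla_Y\SP_\beta-\nabla_YP_\infty\big|\le\omega(\eps)
\]
once $\min_i\beta_i$ is large enough. Here $\nabla_Y$ denotes the gradient of the restriction to $Y$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:extensions}.
\end{proof}

\subsection{Probabilistic programming connections}\label{subsec:connections}

Other languages relax nested conditionals \citep{khajwal}, so that the output of one sigmoid may enter the argument of another. With a single coolness parameter, the form of the relaxation is irrelevant.

\begin{proposition}[Any relaxation with one coolness]\label{prop:one}
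Let $\omega$ be admissible and let $u$ satisfy \textup{(T1)}. Let $\phi(u,\lambda,\beta)\in[0,1]$, with $\beta\in(0,\infty)$, be definable and continuous in $\lambda$. Let $\phi_\infty$ be its pointwise limit as $\beta\to\infty$. Then the conclusion of Theorem~\ref{thm:main}(a) holds with
\[
G=\E\,\nabla_\lambda\phi,\qquad P=\E\,\phi_\infty,\qquad\eps=\E\,|\phi-\phi_\infty| .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:extensions}.
\end{proof}

This proposition is false for two coolness parameters. The definable function
\[
\phi=\beta_1^{-1}\,\sigma\big(\beta_1(\beta_2-\lambda\beta_1)\big)
\]
tends to $0$ uniformly as $\beta_1\to\infty$. Yet at every $\lambda>0$ its derivative in $\lambda$ equals $-\beta_1/4$ when $\beta_2=\lambda\beta_1$. Theorem~\ref{thm:main} therefore needs more than definability. Its proof uses that each $\beta_i$ acts on one comparison only, and acts monotonically.

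\subsection{Limitations}\label{subsec:limitations}

The set $Z$ and the threshold $\beta_K$ depend on the program and on $\omega$, and we give no effective bound on $\beta_K$. The integral test is exact for the class of all tame programs, but a particular program may have a much smaller bias. We treat bounded integrands and finite ground programs only. Finally, the results concern bias and not variance, which may be infinite under our assumptions. They do not by themselves imply that stochastic gradient descent converges.

\section{Related work}\label{sec:related}

In probabilistic programming, the closest results are those of \citet{khajwal} and \citet{wagner}. The former prove uniform convergence of smoothed objectives. The latter prove uniform convergence of their gradients, bound the variance and analyse an annealed gradient method. They assume a Schwartz base density, smooth primitives and guards that see the parameters only through a diffeomorphism. In that setting no exceptional set is needed, and unbounded or non-definable primitives are allowed, so our results do not contain theirs. Theorem~\ref{thm:main} quantifies the bias, identifies all valid moduli, and permits parameter-dependent guards and independent coolness parameters. \citet{lee} remove the bias in another way, by adding boundary integrals, which they sample for affine guards.

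In simulation, \citet{liuhong} analyse kernel estimators for derivatives of expectations of discontinuous payoffs. Under their smoothness assumptions on densities, symmetric kernels have a smaller bias than our worst-case bound. In chance-constrained optimisation, \citet{ackooij} prove consistency of the subgradients of inner approximations to probability functions. We know of no earlier characterisation of the bias bounds that hold without such regularity.

In tame optimisation, \citet{schechtman} shows that the gradient limits of a definable one-parameter family admit a variational stratification, which gives gradient consistency almost everywhere. Proposition~\ref{prop:strata} has the same stratified form. That theorem is qualitative, and it requires the smoothed objective itself to be definable. Integrals of globally subanalytic functions are definable \citep{clr,cluckers}, but sigmoids and normal densities are not globally subanalytic. Proposition~\ref{prop:integrals} lets us work without definability of the expectations.

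Several of our tools are classical. The integral in \eqref{eq:test} is the one in the uniqueness criterion of \citet{osgood}. Lemma~\ref{lem:lift} is related to the Sard theorem for generalised critical values \citep{kos}. Its proof selects points at which a derivative is large, as in proofs of the Yomdin--Gromov lemma \citep{pila}, and then takes a basis of nearly maximal volume, as for barycentric spanners \citep{awerbuch}. Passing from pairs of points to a global selection is the elementary interval case of the finiteness principle for Lipschitz selections \citep{fefferman}, and uses the formula of \citet{mcshane}.

\section{Analytical evaluation}\label{sec:evaluation}

We test the hypotheses of Theorem~\ref{thm:main}(a) on three programs whose relaxed gradients can be computed exactly. All three use sigmoid profiles and have bounded $\partial_\lambda h_i$. They thus satisfy the local integrability assumption of \citet{desmet}, and show that this assumption alone does not give asymptotic unbiasedness.

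\subsection{Exceptional parameters}\label{subsec:exceptional}

Let $x=u+\lambda$ with $u$ uniform on $(0,1)$, and let the query be $x=0$. This program is tame and $P\equiv0$. With both coolness parameters equal to $\beta$, the relaxation is $\sigma(\beta x)\sigma(-\beta x)=\sigma'(\beta x)$. Hence
\[
P_\beta(\lambda)=\int_\lambda^{\lambda+1}\sigma'(\beta x)\dd x,\qquad G(0,\beta)=\sigma'(\beta)-\sigma'(0)\longrightarrow-\tfrac14 .
\]
So $Z$ must contain $0$, even though $P$ is constant.

\subsection{Ties}

Let $x=u+\lambda$ with $u$ standard normal, and let the query be $\max(0,x)>0$. Conditions (T1) and (T2) hold, but (T3) fails. If $p$ is the standard normal density, then $P'(\lambda)=p(\lambda)$, whereas
\[
G(\lambda,\beta)=\int_0^\infty\sigma'(s)\,p(s/\beta-\lambda)\dd s\longrightarrow\tfrac12p(\lambda)\qquad\text{for every }\lambda .
\]

\subsection{Smoothness without tameness}

Let $\psi(y)=\exp(-1/(y(1-y)))$ on $(0,1)$, and let $u$ be uniform on $(0,1)$. For positive numbers $t_j$ to be chosen, set
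\[
x=r(u,\lambda)=t_j\,\big(2+\sin(2^j\lambda)\big)\,\psi\big(j(j+1)u-j\big)\qquad\text{if }\tfrac1{j+1}<u<\tfrac1j,
\]
and $r=0$ at the points $u=1/j$. The query $x>0$ has $P\equiv1$. Let $H(z)=\int_0^1z\psi(y)\,\sigma'(z\psi(y))\dd y$. This function is continuous and positive for $z>0$, is at most $z$, and tends to $0$ as $z\to\infty$. Starting from $t_0=1$, choose each $t_j\le4^{-j^2}t_{j-1}$ so small that $\sum_{1\le i<j}2^i\sup_{z\ge t_i/t_j}H(z)\le1$. Then $r$ is $C^\infty$, each of its partial derivatives is bounded, and
\[
G(\lambda,\beta)=\sum_{i\ge1}\frac{2^i\cos(2^i\lambda)}{i(i+1)\,(2+\sin(2^i\lambda))}\;H\big(\beta t_i(2+\sin(2^i\lambda))\big).
\]
Take $\beta=1/t_j$. The terms with $i<j$ contribute at most $1$ in absolute value, and so do those with $i>j$. With $c=\frac13\min_{[1,3]}H>0$, we obtain
\[
|G(\lambda,1/t_j)|\ge c\,\frac{2^j\,|\cos(2^j\lambda)|}{j(j+1)}-2 .
\]
Since $\max(|\cos\theta|,|\cos2\theta|)\ge\frac12$ for all $\theta$, the bias is unbounded as $\beta\to\infty$ at \emph{every} $\lambda$. Definability therefore cannot be replaced by smoothness.

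\section{Conclusion}

We determined which definable concave functions of the undecided mass bound the bias of relaxed gradients in tame DeepSeaProbLog programs. They are exactly the moduli whose reciprocal is integrable at zero. At generic parameters, the worst-case error of the gradient thus exceeds the bound $\eps$ on the error of the probability by slightly more than one logarithmic factor. This holds however degenerate the comparisons are, and however their coolness parameters are scheduled.

\appendix

\section{Details on derivatives of definable maps}\label{app:lemmas}

The first lemma accompanies a motion of $x$ with a motion of $y$, so that a given bounded map changes at a rate controlled by $x$ alone.

\begin{lemma}[Lifting]\label{lem:lift}
Let $O\subseteq\R^n\times\R^r$ be open and definable, and let $B\colon O\to\R^M$ be bounded, definable and $C^1$. There are an open dense definable set $X\subseteq\R^n$ and a bounded definable $C^1$ map $c$ on $X$ with the following property. For every $(x,y)\in O$ with $x\in X$ and every $\xi\in\R^n$, there is a $v\in\R^r$ such that
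\[
|DB(x,y)(\xi,v)|\le|Dc(x)\xi| .
\]
\end{lemma}

\begin{proof}
Let $\Pi(x,y)$ be the orthogonal projection onto the orthogonal complement of the range of $\partial_yB(x,y)$, and put $A=\Pi\,\partial_xB$. The matrix $A$ is definable, and
\[
|A(x,y)\xi|=\min_v|DB(x,y)(\xi,v)| .
\]
If $y(x)$ is a definable section of $O$ over an open set, the chain rule therefore gives
\begin{equation}\label{eq:section}
|A(x,y(x))\xi|\le\big|D[B(x,y(x))]\,\xi\big|\qquad\text{for generic $x$ and all $\xi$.}
\end{equation}

We first show that $A(x,\cdot)$ is bounded for generic $x$. Otherwise, the definable set of $x$ for which it is unbounded contains a bounded open box $Q$. Definable choice gives sections $y_\tau$ over $Q$, jointly definable in $(x,\tau)$, with $\|A(x,y_\tau(x))\|>\tau$. By \eqref{eq:section}, the uniformly bounded maps $x\mapsto B(x,y_\tau(x))$ have derivatives of norm greater than $\tau$ almost everywhere on $Q$. This contradicts \eqref{eq:bv} as $\tau\to\infty$.

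For generic $x$, the rows of all the matrices $A(x,y)$ thus form a bounded set. Let $e\le n$ be the dimension of its span. We may work separately on finitely many open cells on which $e$ is constant, padding the resulting maps $c$ with zero coordinates. If $e=0$, take $c=0$.

Otherwise, choose definably $e$ rows whose $e$-dimensional volume is at least half the supremum of such volumes. Say that the $l$th is a row of $A(x,y_l(x))$. By Cramer's rule, every row of every $A(x,y)$ is a linear combination of the chosen rows with coefficients in $[-2,2]$. Hence
\[
|A(x,y)\xi|\le2\sqrt M\,\sum_{l=1}^e|A(x,y_l(x))\xi| .
\]
By \eqref{eq:section} and the Cauchy--Schwarz inequality, the map $c(x)=2\sqrt{Mn}\,\big(B(x,y_l(x))\big)_{l\le e}$ has the required property for generic $x$.
\end{proof}

The second lemma takes the place of an integrability assumption.

\begin{lemma}[Continuity of gradients in $L^1$]\label{lem:lone}
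Let $U\subseteq\R^n$ be open and definable, and let $\phi\colon U\times(0,1)^k\to\R$ be bounded and definable. There is an open dense definable set $X\subseteq U$ such that, for each $x\in X$, the function $\phi$ is $C^1$ near $(x,u)$ for almost every $u$, and $x\mapsto\nabla_x\phi(x,\cdot)$ is a continuous map from $X$ to $L^1((0,1)^k;\R^n)$.
\end{lemma}

\begin{proof}
Let $O$ be an open dense definable set on which $\phi$ is $C^1$. For generic $x$, we have $(x,u)\in O$ for almost every $u$. Apply Lemma~\ref{lem:lift} to $B=(\phi,u)$. For a unit vector $\xi$, it gives a $v$ for which both $|v|$ and $|D\phi(\xi,v)|$ are at most $\|Dc(x)\|$. So, for generic $x$ and $(x,u)\in O$,
\[
|\nabla_x\phi(x,u)|\le H(x,u):=\|Dc(x)\|\Big(1+\sum_{j=1}^k|\partial_{u_j}\phi(x,u)|\Big).
\]

Let $V_j=\int_0^1|\partial_{u_j}\phi|\dd u_j$, a function of $x$ and of the other coordinates $u_{-j}$. Cutting $(0,1)$ into intervals of smoothness and monotonicity writes $V_j$ as a sum of boundedly many absolute differences of one-sided limits of $\phi$. Hence $V_j$ is bounded and definable. For generic $x$, it is therefore continuous at $(x,u_{-j})$ for almost every $u_{-j}$. By bounded convergence, $\int H(x,u)\dd u$ is finite and continuous for generic $x$.

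Let $X$ be an open dense definable set on which all these properties hold, and let $x_l\to x$ in $X$. Since $O$ is open, $\nabla_x\phi(x_l,u)\to\nabla_x\phi(x,u)$ and $H(x_l,u)\to H(x,u)$ for almost every $u$. Fatou's lemma, applied to the non-negative functions
\[
H(x_l,\cdot)+H(x,\cdot)-|\nabla_x\phi(x_l,\cdot)-\nabla_x\phi(x,\cdot)|,
\]
now gives convergence in $L^1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:integrals}}\label{app:integrals}

A definable function $\phi$ with values in $[0,1]$ is $\omega$-regular. Indeed, near a generic point it is $C^1$ and either positive or identically zero, and $\Theta\circ\phi$ is a gauge. We can integrate one coordinate at a time. It thus suffices to prove that if $f$ is $\omega$-regular on $U\times(0,1)$, with gauge $b$, then $\int_0^1f(x,y)\dd y$ is $\omega$-regular on $U$.

Take a $C^1$ cell decomposition compatible with $U\times(0,1)$ and with the dense open domain of $b$. Over an open cell $X\subseteq U$, the set $X\times(0,1)$ consists of finitely many graphs and bands, and each band lies in the domain of $b$. Consider one band $\alpha_-(x)<y<\alpha_+(x)$, and put
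\[
I(x)=\int_{\alpha_-(x)}^{\alpha_+(x)}f(x,y)\dd y .
\]
It is enough to show that $I$ is $\omega$-regular on $X$. Since $\omega$ is non-decreasing, a gauge for the sum over the bands is then obtained by concatenating their gauges and multiplying by a constant. The finitely many open cells $X$ have dense union in $U$.

\paragraph{Lifting at two points.}
On the band, define
\[
B(x,y)=\big(b(x,y),\ \Theta(y-\alpha_-(x)),\ \Theta(\alpha_+(x)-y)\big).
\]
Apply Lemma~\ref{lem:lift}, with $r=2$, to the bounded definable $C^1$ map
\[
(x,y,y')\longmapsto\big(B(x,y),\ B(x,y'),\ \Theta(y'-y)\big),\qquad\alpha_-(x)<y<y'<\alpha_+(x).
\]
Let $c$ be the resulting map. Fix $x\in X$ in the domain of $c$, fix $\xi\in\R^n$, and put
\[
\rho=|Dc(x)\xi|,\qquad K_y=\{w\in\R:|DB(x,y)(\xi,w)|\le\rho\}.
\]
From now on, $y$ and $y'$ range over $(\alpha_-(x),\alpha_+(x))$. Since $\Theta'=1/\omega$, every $w\in K_y$ satisfies
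\begin{equation}\label{eq:K}
|Df(x,y)(\xi,w)|\le\rho\,\omega(f(x,y)),\qquad|w-D\alpha_\pm(x)\xi|\le\rho\,\omega(|y-\alpha_\pm(x)|).
\end{equation}
The lemma shows that, for all $y\ne y'$,
\begin{equation}\label{eq:pair}
\text{there are $w\in K_y$ and $w'\in K_{y'}$ with }|w-w'|\le\rho\,\omega(|y-y'|).
\end{equation}
Each $K_y$ is closed and convex, bounded by \eqref{eq:K}, and non-empty by \eqref{eq:pair}. It is thus a compact interval.

\paragraph{Lifting at all points.}
Define
\[
v(y)=\sup_{y'}\big(\min K_{y'}-\rho\,\omega(|y-y'|)\big).
\]
Taking $y'=y$ gives $v(y)\ge\min K_y$, while \eqref{eq:pair} gives $v(y)\le\max K_y$. As $\omega$ is non-decreasing and subadditive, we conclude that
\begin{equation}\label{eq:v}
v(y)\in K_y,\qquad|v(y)-v(y')|\le\rho\,\omega(|y-y'|).
\end{equation}
The function $v$ is jointly definable in $(x,\xi,y)$, because its construction uses $b$ but not $f$. In particular, it is piecewise $C^1$ and locally absolutely continuous in $y$. By uniform finiteness, there is an $N$, independent of $x$, $\xi$ and $T\ge0$, such that the set of $y$ near which $v$ is $C^1$ and at which $|v'|>T$ consists of at most $N$ open intervals.

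\paragraph{The derivative of the lift.}
We claim that every measurable function $\chi$ with values in $[0,1]$ and $\int\chi\dd y\le s$ satisfies
\begin{equation}\label{eq:div}
\int\chi\,|v'|\dd y\le(N+1)\,\rho\,\omega(s).
\end{equation}
We may assume that $\rho,s>0$. Take $T=\rho\,\omega(s)/s$. The set where $|v'|\le T$ contributes at most $Ts=\rho\,\omega(s)$. On each of the at most $N$ remaining intervals, $v'$ has constant sign. If such an interval $J$ has length $\ell$, then \eqref{eq:v} gives
\[
T\ell<\int_J|v'|\dd y\le\rho\,\omega(\ell).
\]
Hence $\omega(\ell)/\ell>\omega(s)/s$, which forces $\ell<s$. So $J$ contributes at most $\rho\,\omega(s)$, and \eqref{eq:div} follows.

\paragraph{Differentiating the integral.}
Put
\[
L(x,\xi)=\int_{\alpha_-(x)}^{\alpha_+(x)}\Big(Df(x,y)(\xi,v(y))+f(x,y)\,v'(y)\Big)\dd y .
\]
Extend $f(x,\cdot)$ by zero from the band to $(0,1)$. Jensen's inequality then gives $\int\omega(f)\dd y\le\omega(I(x))$. Combining this with \eqref{eq:K}, and with \eqref{eq:div} for $\chi=f(x,\cdot)$, shows that $L$ converges absolutely and that
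\begin{equation}\label{eq:L}
|L(x,\xi)|\le(N+2)\,\rho\,\omega(I(x)).
\end{equation}

It remains to identify $L(x,\xi)$ with $DI(x)\xi$. Let $x$ range over a closed ball contained in $X$ and in the domain of $c$. For small $\eta>0$, put $y_-=\alpha_-+\eta$ and $y_+=\alpha_+-\eta$. The function $I_\eta=\int_{y_-}^{y_+}f\dd y$ is $C^1$. Leibniz' rule and an integration by parts give
\begin{align*}
DI_\eta\,\xi={}&\int_{y_-}^{y_+}\big(Df(\xi,v)+f\,v'\big)\dd y\\
&+f(x,y_+)\big(D\alpha_+\xi-v(y_+)\big)-f(x,y_-)\big(D\alpha_-\xi-v(y_-)\big).
\end{align*}
By \eqref{eq:K}, each boundary term is at most $\rho\,\omega(\eta)$ in absolute value. On the two omitted intervals we use \eqref{eq:K} again, together with \eqref{eq:div} for their indicator function. This yields
\[
|DI_\eta(x)\xi-L(x,\xi)|\le\rho\,\big(2\omega(\eta)+2\eta\,\omega(1)+(N+1)\,\omega(2\eta)\big).
\]
As $\eta\to0$, the right-hand side tends to $0$ uniformly over the ball and over $|\xi|\le1$. Also $|I_\eta-I|\le2\eta$. Hence $I$ is $C^1$ and $DI(x)\xi=L(x,\xi)$. By \eqref{eq:L}, the map $(N+2)\,c$ is a gauge for $I$. \qed

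\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

We prove the statement with $P_\infty$ in place of $P$, using only (T1) and (T2). Under (T3), we add to $Z$ a closed definable null set outside which the two functions agree.

We work on an open region
\[
R=\{(\lambda,\beta):\lambda\in\Lambda\setminus Z,\ \min_i\beta_i>\beta_0(\lambda)\},
\]
where $Z$ is definable, null and closed in $\Lambda$, and $\beta_0$ is positive, definable and continuous on $\Lambda\setminus Z$. We will shrink $R$ finitely many times by enlarging $Z$ and $\beta_0$. Definable functions are generically continuous, so the continuity of $\beta_0$ can always be restored by enlarging $Z$.

If $V\subseteq\Lambda\times(0,\infty)$ is open, dense and definable, its complement has finite fibres over generic $\lambda$. We can therefore shrink $R$ so that $(\lambda,\beta_i)\in V$ for all $(\lambda,\beta)\in R$. By Proposition~\ref{prop:integrals}, we may also assume that $P_\infty$ is $C^1$ on $\Lambda\setminus Z$.

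\paragraph{Step 1: the relaxed gradient is a gradient.}
Apply Lemma~\ref{lem:lone} to each $s_i$, with $x=(\lambda,\beta_i)$, and to each $W_a$, with $x=\lambda$. After shrinking $R$, the gradients $\nabla_\lambda s_i$ and $\nabla_\lambda W_a$ exist for almost every $u$ and depend continuously on $(\lambda,\beta)\in R$ as elements of $L^1$.

By the product rule, $\nabla_\lambda\SP_\beta$ is a finite linear combination of these gradients. Its coefficients are bounded by $1$ and, by (T2), continuous in $(\lambda,\beta)$ for each $u$. Dominated convergence shows that $\nabla_\lambda\SP_\beta$ is also continuous as a map from $R$ to $L^1$. So $G$ is well defined and continuous on $R$.

For fixed $u$ and $\beta$, the restriction of $\SP_\beta$ to a segment in $\Lambda$ is continuous and definable, hence absolutely continuous. If $[\lambda,\lambda+\xi]\times\{\beta\}\subseteq R$, Fubini's theorem therefore gives
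\[
P_\beta(\lambda+\xi)-P_\beta(\lambda)=\int_0^1G(\lambda+t\xi,\beta)\cdot\xi\dd t .
\]
Thus $G=\nabla_\lambda P_\beta$ on $R$.

\paragraph{Step 2: one coolness at a time.}
By Proposition~\ref{prop:integrals}, each $\eps_i$ is $\omega$-regular on $\Lambda\times(0,\infty)$. Let $b_i$ be a gauge, extended by zero outside its domain. Shrink $R$ so that $(\lambda,\beta_i)$ always lies in that domain.

For generic $\lambda$, the definable function $t\mapsto\|\partial_\lambda b_i(\lambda,t)\|$ has a limit in $[0,\infty]$ as $t\to\infty$. By \eqref{eq:bv} and Fatou's lemma, this limit is integrable over every bounded box in $\Lambda$. It is thus finite almost everywhere and, being definable, finite generically.

Let $\gamma(\lambda)$ be one plus the largest of these $m$ limits. The threshold beyond which $\|\partial_\lambda b_i(\lambda,t)\|\le\gamma(\lambda)$ is definable in $\lambda$. After shrinking $R$, the function $\gamma$ is continuous on $\Lambda\setminus Z$, and \eqref{eq:regular} gives
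\begin{equation}\label{eq:onecool}
|\nabla_\lambda\eps_i|\le\gamma\,\omega(\eps_i)\qquad\text{on }R .
\end{equation}

\paragraph{Step 3: all coolness parameters together.}
Write
\[
\Delta=P_\beta-P_\infty=I_+-I_-,\qquad I_\pm(\lambda,\beta)=\E\,(\SP_\beta-\SP_\infty)_\pm .
\]
Since $|\partial_{z_i}S|\le1$, we have $I_\pm\le\eps$. By Proposition~\ref{prop:integrals}, the functions $I_\pm$ are $\omega$-regular on $\Lambda\times(0,\infty)^m$, with gauges $b_\pm$. Let $O$ be the intersection of $R$ with the domains of $b_+$ and $b_-$. It is open and dense in $R$.

Apply Lemma~\ref{lem:lift} on $O$, with $x=\lambda$ and $y=\beta$, to
\[
B(\lambda,\beta)=\big(b_+(\lambda,\beta),\ b_-(\lambda,\beta),\ b_1(\lambda,\beta_1),\dots,b_m(\lambda,\beta_m)\big).
\]
Enlarge $Z$ so that the resulting map $c$ is defined on $\Lambda\setminus Z$, restrict $R$ and $O$ accordingly, and replace $\gamma$ by $\max(\gamma,\|Dc\|)$. For each $(\lambda,\beta)\in O$ and each unit vector $\xi\in\R^d$, there is then a $v\in\R^m$ with $|DB(\xi,v)|\le\gamma$. By \eqref{eq:regular},
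\begin{equation}\label{eq:lifted}
|D\Delta(\xi,v)|\le2\gamma\,\omega(\eps),\qquad|D\eps_i(\xi,v_i)|\le\gamma\,\omega(\eps_i).
\end{equation}

The direction $(\xi,v)$ also changes the coolness, and we must remove that contribution. For each $u$, the value $s_i$ moves monotonically towards $s_i^\infty$ as $\beta_i$ grows. If $\beta'$ arises from $\beta$ by increasing its $i$th coordinate, then
\[
|\Delta(\lambda,\beta')-\Delta(\lambda,\beta)|\le\E\,|\kappa_i(\beta_i'h_i)-\kappa_i(\beta_ih_i)|=\eps_i(\lambda,\beta_i)-\eps_i(\lambda,\beta_i').
\]
Hence $|\partial_{\beta_i}\Delta|\le|\partial_{\beta_i}\eps_i|$ on $O$. Together with \eqref{eq:onecool} and \eqref{eq:lifted}, this gives
\[
|v_i\,\partial_{\beta_i}\Delta|\le|v_i\,\partial_{\beta_i}\eps_i|\le|D\eps_i(\xi,v_i)|+|\nabla_\lambda\eps_i|\le2\gamma\,\omega(\eps).
\]
Now $\nabla_\lambda\Delta\cdot\xi=D\Delta(\xi,v)-\sum_iv_i\,\partial_{\beta_i}\Delta$, and $\xi$ was an arbitrary unit vector. By Step~1,
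\begin{equation}\label{eq:bigO}
|G-\nabla P_\infty|=|\nabla_\lambda\Delta|\le2(m+1)\,\gamma(\lambda)\,\omega(\eps)
\end{equation}
on $O$. The functions $G$, $\nabla P_\infty$, $\gamma$ and $\eps$ are continuous on $R$, so \eqref{eq:bigO} holds on all of $R$.

\paragraph{Step 4: removing the constant.}
Let $K\subseteq\Lambda\setminus Z$ be compact. The functions $\beta_0$ and $\gamma$ are bounded on a compact neighbourhood of $K$. By bounded convergence, $\eps_i(\cdot,\beta_i)\to0$ pointwise as $\beta_i\to\infty$. By \eqref{eq:onecool}, these functions are equicontinuous on $K$ for large $\beta_i$. So $\eps\to0$ uniformly on $K$.

Next, put $\omega_1=\omega\sqrt\Theta$. This function is definable, continuous and increasing. It satisfies $\omega_1=o(\omega)$ at $0$ and $\int_0^1\dd t/\omega_1(t)=2\sqrt{\Theta(1)}<\infty$. It is convex or concave on some interval $[0,t_0]$. Convexity would give $\omega_1(t)=O(t)$, which contradicts the convergence of the integral. Hence $\tilde\omega(t)=\omega_1(\min(t,t_0))$ is an admissible modulus.

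Finally, run the whole argument with $\tilde\omega$ in place of $\omega$, and use the set $Z$ so obtained. On a compact set $K\subseteq\Lambda\setminus Z$, we have $2(m+1)\,\gamma\,\tilde\omega(\eps)\le\omega(\eps)$ once $\min_i\beta_i$ is large enough. Then \eqref{eq:bigO} gives \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

Let $\Psi(t)=1+\int_t^1\dd s/\omega(s)$. Because the integral diverges at $0$, this is a decreasing definable $C^1$ bijection from $(0,1]$ onto $[1,\infty)$. For $u$ uniform on $(0,1)$ and $\lambda>1$, put
\[
x=h(u,\lambda)=\Psi^{-1}\big(\lambda\Psi(u)\big),
\]
and let the query be $x>0$. For instance, $\omega(t)=t$ gives the scaled beta variable $x=e^{1-\lambda}u^\lambda$. The program is tame, $P\equiv1$ and $\SP_\beta=\sigma(\beta h)$.

Let $F(t)=F(t,\lambda)$ be the distribution function of $x$, and put $t_\lambda=\Psi^{-1}(\lambda)$. For $t\ge t_\lambda$ we have $F(t)=1$. For $0<t<t_\lambda$ we have $\Psi(F(t))=\Psi(t)/\lambda$, and hence $F(t)\ge t$. Differentiating this identity gives
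\[
\partial_\lambda F=\frac{\omega(F)\,\Psi(F)}{\lambda},\qquad\frac{t\,\partial_tF}{F}=\frac1\lambda\cdot\frac{\omega(F)/F}{\omega(t)/t}\le1 .
\]
So $F(t)/t$ is non-increasing on $(0,\infty)$, and $F(s/\beta)\le\max(1,s)\,F(1/\beta)$ for all $s>0$. By \eqref{eq:mass},
\begin{equation}\label{eq:epsF}
\eps\le F(1/\beta)\int_0^\infty\sigma'(s)\max(1,s)\dd s=\big(\tfrac12+\log(1+e^{-1})\big)\,F(1/\beta)\le F(1/\beta).
\end{equation}

Differentiating $F(h(u,\lambda),\lambda)=u$ in $\lambda$ gives $-\partial_\lambda h\;\partial_tF=\partial_\lambda F$. The substitution $t=h(u,\lambda)$ therefore yields
\[
-G(\lambda,\beta)=\int_0^1\beta\sigma'(\beta h)\,(-\partial_\lambda h)\dd u=\frac1\lambda\int_0^{t_\lambda}\beta\sigma'(\beta t)\,\omega(F(t))\,\Psi(F(t))\dd t .
\]
The integrands are non-negative. The integral is finite because $\omega\Psi\le\omega(1)+1$ on $(0,1]$.

Once $2/\beta<t_\lambda$, we may keep only the range $1/\beta\le t\le2/\beta$. Monotonicity and \eqref{eq:epsF} then give
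\[
|G(\lambda,\beta)|\ge\frac{\sigma(2)-\sigma(1)}{\lambda}\;\omega(\eps)\;\Psi\big(F(2/\beta)\big).
\]
As $\beta\to\infty$, we have $\Psi(F(2/\beta))=\Psi(2/\beta)/\lambda\to\infty$. Since $\nabla P=0$ and $\eps>0$, the claim follows. \qed

\section{Proofs of Propositions~\ref{prop:strata} and~\ref{prop:one}}\label{app:extensions}

\begin{proof}[Proof of Proposition~\ref{prop:strata}]
We show by induction on dimension that every definable subset of $\Lambda$ has such a partition. For finite sets there is nothing to prove. By cell decomposition, it suffices to treat a $C^1$ cell $C$ of positive dimension.

Let $\theta\colon U\to C$ be the inverse of a coordinate projection that maps $C$ diffeomorphically onto an open set $U$. Substituting $\theta$ for the parameters preserves (T1) and (T2). Appendix~\ref{app:upper} therefore gives the bound for the new program outside a closed definable null set $Z\subseteq U$.

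Coordinate projections do not increase lengths. The norm of the gradient of a function on $C$ is thus at most the norm of the gradient of its composition with $\theta$. So $Y=\theta(U\setminus Z)$ has the required property. The remaining set $\theta(Z)$ has smaller dimension than $C$, and the induction hypothesis applies to it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The limit $\phi_\infty$ exists because a bounded definable function of $\beta$ is eventually monotone, and it is definable. By Proposition~\ref{prop:integrals}, $P$ is generically $C^1$.

We follow Appendix~\ref{app:upper} with $m=1$. In Step~1, apply Lemma~\ref{lem:lone} directly to $\phi$. This shows that $G$ is well defined and equals $\nabla_\lambda\E\,\phi$ on $R$. Step~2 applies to any $\omega$-regular function on $\Lambda\times(0,\infty)$, and in particular to $I_\pm=\E\,(\phi-\phi_\infty)_\pm$. Since $\eps=I_++I_-$, we obtain
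\[
|G-\nabla P|\le|\nabla_\lambda I_+|+|\nabla_\lambda I_-|\le2\gamma\,\omega(\eps)\qquad\text{on }R .
\]
Step~4, with $I_\pm$ in place of the $\eps_i$, completes the proof.
\end{proof}

\end{document}
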